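\documentclass{elsarticle}
\usepackage{amsmath, amsthm, amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}
\title{Conservative Fusion with Unknown Common Information Attains the Bayesian Rate for Smooth, Rigid Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Distributed Data Fusion, Common Information, Conservative Estimation, Minimum Volume Sets, Non-Gaussian Noise
\end{keyword}

\begin{abstract}
When $n$ probability density functions (PDFs) share unknown common information, the usual protection against overconfidence is to average them. This can discard most of the accuracy that $n$ sensors provide. We construct one fusion rule, using only the input PDFs, that has two properties. First, it is conservative for every $n$ whenever the inputs are posteriors formed from common information and conditionally independent measurements. Its minimum volume sets have at least their nominal coverage at all levels above a prescribed threshold, and with prescribed probability its output is weakly conservative in the sense of Lubold and Taylor. Second, these sets shrink at the rate $n^{-1/2}$ of optimal Bayesian fusion when the common information is a fixed smooth PDF, the sensors are linear, of finitely many types and have smooth additive noise, and the types with \emph{rigid} noise observe the whole state. Here smooth means that the log-density has a Lipschitz gradient, and rigid means that no nonzero shift of the density is an exponential tilt of it. Student, logistic and non-Gaussian scalar Gaussian mixture noise are rigid. For identical sensors with smooth additive noise and Gaussian common information, we prove that rigidity is also necessary. In particular, with Gaussian noise no rule that has the coverage guarantee can localize the state, however many sensors report.
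\end{abstract}
\end{frontmatter}

\section{Introduction}
A fusion center often receives posterior PDFs with no record of the data behind them. Multiplying these PDFs counts their shared information many times. Averaging them, arithmetically or geometrically, counts the shared information once, but it also dilutes the information that was not shared. The following examples show what is at stake.

\begin{example}
\label{ex:robots}
A team of $n$ robots locates an obstacle. All start from one map, and each adds a measurement of its own. A planner receives the $n$ posteriors but has neither the map nor a description of the sensors. With the map, the planner could shrink its $99.9\%$ exclusion zone like $n^{-1/2}$. If it uses an equally weighted linear or log-linear pool, the zone settles at a positive size.
\end{example}

\begin{example}
The planner might instead assume a form for the sensor noise, fit the map to the posteriors, and divide it out. Its exclusion zone is then only as trustworthy as that assumption. As Example~\ref{ex:mimic} will show, a different map and different sensors can produce identically distributed posteriors with the obstacle in any other location.
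\end{example}

Lubold and Taylor \cite{LT} formalized conservativeness for this setting using minimum volume (MV) sets. They proved that the standard pools are \emph{weakly conservative} for normalizable factors with full support. This guarantee applies above a level $\alpha'$ that depends on the unknown model and can be arbitrarily close to one, and they proposed the design of rules that control $\alpha'$ as future work. Since a very wide output is safe but useless, we pair that problem with a second one.

\textbf{Question \#1:} Can one rule be conservative, with a prescribed $\alpha'$, for all common information and all sensors?

\textbf{Question \#2:} Can such a rule gain accuracy from additional sensors at the same rate as Bayesian fusion with known common information?

\subsection{Prior work on conservative fusion}
Covariance intersection \cite{JU} bounds the error covariance under unknown correlation, and its bound is optimal for the linear fusion of two estimates \cite{Reinhardt}. Inverse covariance intersection \cite{ICI} is tighter when the correlation comes from common information, and it has been extended to general PDFs \cite{GICI}. Partial knowledge of correlations can also be learned over time \cite{Radtke}. For general PDFs, conservativeness has been defined through entropy \cite{Ajgl,Bailey}, and homogeneous rules have been proposed because they count common information exactly once \cite{TB}. See \cite{Koliander} for a survey. We know of no earlier rule that has a coverage guarantee in all common information models and also attains the rate $n^{-1/2}$.

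Work on forecast aggregation suggests that no such rule should exist. Even infinitely many conditionally independent posteriors do not determine the state when the model is unknown \cite{Prelec,ABS2}. For a binary state, no aggregator asymptotically improves on the forecast $1/2$ in the worst case \cite{ABS}. Positive results restrict the model \cite{ABS2} or ask the agents for their beliefs about one another \cite{Prelec,Chen}. We ask for nothing beyond the posteriors, and we restrict the model only when computing the size of the output.

\subsection{Contributions}
Theorem~\ref{th:main} gives a rule that answers Question \#1 in the affirmative, both on average and with any prescribed probability less than one. When the optimal PDF obeys a prescribed curvature bound, the output is even \emph{strictly} conservative with that probability, although Lubold and Taylor showed that this cannot be achieved with certainty. The same rule answers Question \#2 for linear sensor networks with smooth PDFs in which the sensors with rigid noise observe the whole state. It is not told the common information, the measurement matrices or the noise densities.

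Theorem~\ref{th:lower} treats identical sensors with smooth additive noise and Gaussian common information. It shows that rigidity is necessary, that the rate cannot be improved, and that coverage $1-\eps$ costs a factor of order at least $1/\eps$ in volume.

The idea behind the rule is as follows. If the state is $x$, then weighting the input $p_i$ by $p_i(y)/p_i(x)$ shows what the sensors would have reported had the state been $y$. This is true in every model. Inputs from a linear network have a translation symmetry. If $x$ is wrong and the noise is rigid, the reweighted inputs lose this symmetry for almost every $y$. Accepting $x$ would therefore mean accepting that the true state is exceptional among all states, and this is unlikely in every model.

A special role for the Gaussian is familiar from identifiability in regression with errors in variables \cite{Reiersol} and in independent component analysis \cite{Comon}. Our measure of symmetry uses the Hellinger transform of an experiment \cite{LeCam}.

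Section~\ref{s:defs} gives the definitions and the two theorems, and Section~\ref{s:compare} compares them with previous rules and guarantees. Section~\ref{s:rule} constructs the rule and proves that it is conservative. Section~\ref{s:rate} proves the rate, Section~\ref{s:lower} proves the lower bounds, and Section~\ref{s:conclusion} concludes.

\subsection{Notation}
We write $\lambda$ for Lebesgue measure, $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed ball. The probability measure with PDF $p$ is $P$, while $\Prob$ and $\E$ refer to the joint law of the state and the measurements. Constants $C$ may change from line to line and never depend on $n$. We write $Y_n=O_P(a_n)$ if $\lim_{M\to\infty}\limsup_n\Prob(|Y_n|>Ma_n)=0$.

A \emph{model} consists of a PDF $p_C$ on $\R^m$ and likelihoods $f_1,\dots,f_n$ on arbitrary measurement spaces. The state $X$ has PDF $p_C$. Given $X=x$, the measurements $Z_i$ are independent with densities $f_i(\cdot|x)$. The inputs and the optimal fused PDF are
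\begin{equation}
p_i(x)\propto p_C(x)f_i(Z_i|x),\qquad p_t(x)\propto p_C(x)\prod_{i=1}^n f_i(Z_i|x).
\label{eq:model}
\end{equation}
This is the factorization of \cite{LT}, with all statements made conditionally on the common measurements. The likelihoods need not be integrable in $x$. A \emph{fusion rule} is a measurable map from $(p_1,\dots,p_n)$ to a PDF $p_f$. The linear pool is denoted by $\bar P=\frac1n\sum_iP_i$.

\section{Definitions and Main Results}
\label{s:defs}
We first define conservativeness for a rule, and then the networks in which our rule is accurate.

\subsection{Conservative Rules}
An MV set $M_p(\alpha)$ is a set of least volume among those with $P$-mass at least $\alpha$. We write $M_f$ and $M_t$ for MV sets of $p_f$ and $p_t$, and we ignore null sets in inclusions involving them.

\begin{definition}[Lubold and Taylor \cite{LT}]
The PDF $p_f$ is \emph{strictly conservative} with respect to (w.r.t.) $p_t$ if, for all $\alpha\in[0,1]$, each $M_t(\alpha)$ lies in some $M_f(\alpha)$. It is \emph{weakly conservative with threshold $\alpha'$} if its support contains that of $p_t$ and, for all $\alpha\in[\alpha',1]$,
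\[
P_f(M_t(\alpha))\le\alpha\qquad\text{and}\qquad P_t(M_f(\alpha))\ge\alpha\ \text{ for some }M_f(\alpha).
\]
\end{definition}

Averaging the last inequality over the measurements gives a requirement on the rule itself. The averaged quantity is also known as expected coverage \cite{Hermans}.

\begin{definition}
A set $S\subseteq\R^m$ that depends measurably on $(p_1,\dots,p_n)$ is an \emph{$\eps$-valid region} if $\Prob(X\notin S)\le\eps$ in every model. A fusion rule is \emph{uniformly conservative with threshold $\alpha'$} if $M_f(\alpha)$ is $(1-\alpha)$-valid for every $n$, every $\alpha\in[\alpha',1)$ and every measurable choice of $M_f(\alpha)$.
\end{definition}

\subsection{Rigid Noise}
\begin{definition}
A PDF $\varphi$ on $\R^d$ is \emph{smooth} if it is positive and $\ell=\log\varphi$ has a Lipschitz gradient. A smooth PDF is \emph{rigid} if there is no $h\ne0$ for which $\ell(z+h)-\ell(z)$ is an affine function of $z$.
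\end{definition}

Thus a smooth PDF fails to be rigid exactly when $\ell$ is the sum of a quadratic and a function with a nonzero period. For a Gaussian, every $h$ violates the condition.

\begin{example}
Student's $t$ (in any dimension), logistic and Huber densities are smooth and have bounded $\nabla\ell$. They are rigid, because a bounded affine function is constant, and $\varphi(z+h)=c\,\varphi(z)$ is impossible for a PDF when $h\neq0$.
\end{example}

\begin{example}
A finite mixture of at least two distinct Gaussians on $\R$ is smooth, because one component dominates each tail exponentially. It is also rigid. Multiplying by $e^{az}$ moves the mean $\mu_k$ by $a\sigma_k^2$ and multiplies its weight by $e^{a\mu_k+a^2\sigma_k^2/2}$. The result is proportional to a nonzero shift only if all $\sigma_k$ agree and all $\mu_k$ agree.
\end{example}

\begin{definition}
A \emph{linear network} is a sequence of models, one for each $n$, with a fixed smooth $p_C$ and a fixed finite list of sensor types $(H_j,\varphi_j)$. A sensor of type $j$ measures $Z=H_jX+W$, where $H_j\in\R^{d_j\times m}$ has full row rank and $W$ is independent noise with smooth PDF $\varphi_j=e^{\ell_j}$. The fraction of sensors of type $j$ converges to some $w_j>0$. The network is \emph{rigid} if for every $h\ne0$ there is a type $j$ with $\varphi_j$ rigid and $H_jh\ne0$.
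\end{definition}

A rigid network may contain Gaussian sensors, and no single sensor needs to observe the whole state. We record two consequences of smoothness. If $\nabla\ell$ is $K$-Lipschitz, then $\varphi(z+t)\ge\varphi(z)\exp(t\cdot\nabla\ell(z)-K|t|^2/2)$. Integration over $z$ shows that the score is sub-Gaussian:
\begin{equation}
\E\, e^{t\cdot\nabla\ell(W)}\le e^{K|t|^2/2}\qquad\text{for }W\sim\varphi.
\label{eq:subg}
\end{equation}
Also, an input of type $j$ in a linear network satisfies
\begin{equation}
|\nabla\log p_i(a)|\le C\big(1+|a|+|X|+|\nabla\ell_j(W_i)|\big)\qquad\text{for all }a\in\R^m.
\label{eq:grad}
\end{equation}

\subsection{Main Results}
\begin{theorem}
\label{th:main}
Fix $m\ge1$, $\alpha',\delta\in(0,1)$ and $\kappa>0$. There is a fusion rule, symmetric in its inputs and depending only on these four parameters, with the following properties.
\begin{itemize}
\item[(a)] It is uniformly conservative with threshold $\alpha'$.
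\item[(b)] For every $n$ and every model, there is an event of probability at least $1-\delta$ on which $p_f$ is weakly conservative w.r.t.\ $p_t$ with threshold $\alpha'$. On the same event, $p_f$ is strictly conservative w.r.t.\ $p_t$ whenever $p_t$ is positive and $\log p_t(x)+n\kappa|x|^2/2$ is convex.
\item[(c)] In every rigid linear network and for every $\alpha\in(0,1)$, the set $M_f(\alpha)$ lies in a ball about $X$ of radius $O_P(n^{-1/2})$, and
\[
\lambda(M_f(\alpha))\big/\lambda(M_t(\alpha))=O_P(1).
\]
\end{itemize}
\end{theorem}

The constants in (c) depend on the network, on $\alpha$ and on the parameters. Parts (a) and (c) hold for any choice of $\kappa$. In a linear network, the convexity condition in (b) holds for large $n$ if $\kappa>\max_jK_j\|H_j\|^2$, where $K_j$ is the Lipschitz constant of $\nabla\ell_j$.

\begin{theorem}
\label{th:lower}
Let $p_C$ be Gaussian and let $Z_i=X+W_i$, where the $W_i$ have one smooth PDF $\varphi$ on $\R^m$. There are $\eps_0,c_0>0$, depending only on $p_C$ and $\varphi$, such that every $\eps$-valid region $S$ satisfies the following in this model.
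\begin{itemize}
\item[(a)] If $\varphi$ is not rigid, there is $h\ne0$, depending only on $\varphi$, such that $\Prob(X\in S\text{ and }X-h\in S)\ge1/2$ for all $n$ and all $\eps\le\eps_0$.
\item[(b)] If $\varphi$ is Gaussian and $\eps<1$, then $\E\,\lambda(S\cap B(X,1))$ is bounded below by a positive constant that depends on neither $n$ nor $S$.
\item[(c)] If $0<\eps\le\eps_0$ and $n\ge n_0(\eps,p_C,\varphi)$, then $\Prob\big(\lambda(S)\ge c_0\,\eps^{-1}n^{-m/2}\big)\ge1/2$.
\end{itemize}
\end{theorem}

In the setting of Theorem~\ref{th:lower}, the two theorems give a dichotomy. If $\varphi$ is rigid, a uniformly conservative rule attains the rate $n^{-1/2}$ at every level. If it is not, no uniformly conservative rule has MV sets that shrink to the state at every level.

\section{Comparison with Previous Rules and Guarantees}
\label{s:compare}
We first show that the rules analyzed in \cite{LT} fall far short of the rate in Theorem~\ref{th:main}. We then explain why its guarantees are probabilistic.

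\subsection{Power Mean Rules}
\begin{proposition}
In a linear network, let $p_f$ be a normalized power mean of the inputs, of any order in $[-\infty,\infty]$ and with any weights, possibly chosen from the data. If $M_f(\alpha)\subseteq B(X,R)$ for a fixed $\alpha>0$, then $1/R=O_P(\sqrt{\log n})$.
\end{proposition}
\begin{proof}
By \eqref{eq:subg} and \eqref{eq:grad}, all the functions $\log p_i$ are $G$-Lipschitz on $B(X,1)$, for some $G\ge1$ with $G=O_P(\sqrt{\log n})$. A power mean is monotone and homogeneous of degree one, so $\log p_f$ is $G$-Lipschitz there as well. Hence $p_f\le e^2/\lambda(B(X,1/G))$ on $B(X,1/G)$. If $R\le1/G$, this gives $\alpha\le e^2(RG)^m$.
\end{proof}

\subsection{Stronger Guarantees}
\begin{example}
Theorem~\ref{th:main}(b) fails with $\delta=0$. Take $n=2$, $p_C=\mathrm N(\mu,1)$ with $\mu$ an integer, and standard Gaussian noise. The inputs have the form $\mathrm N(a_i,1/2)$, and $p_t=\mathrm N((2a_1+2a_2-\mu)/3,1/3)$. The laws of $(a_1,a_2)$ have the same null sets for all $\mu$. A rule that succeeded almost surely would therefore succeed for all $\mu$ at some pair of inputs. But all sets $M_f(\alpha')$ lie in one set of finite volume, whose $P_t$-mass tends to zero as $\mu\to\infty$. This is the obstruction found in \cite{LT} for strict conservativeness.
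\end{example}

\begin{example}
\label{ex:mimic}
Coverage cannot usefully be required at every fixed state. The construction is a continuous version of the one in \cite{Prelec}. In the setting of Theorem~\ref{th:lower}, fix $b,h\in\R^m$, put $g(z)=\varphi(z-b)/\varphi(z-b-h)$ and $c(x)=\E\,g(x+W)$, and consider the model
\begin{equation}
\tilde p_C(x)\propto p_C(x)c(x),\qquad \tilde f(z|x)=g(z)\varphi(z-x)/c(x).
\label{eq:mimic}
\end{equation}
It is well defined by \eqref{eq:subg} and the bound
\begin{equation}
|\log g(x+W)|\le|h|\big(|\nabla\ell(W)|+K|x-b|+K|h|\big).
\label{eq:gbound}
\end{equation}
A measurement $z$ gives the same input in both models, and $\tilde f(z|b+h)=\varphi(z-b)$. So the state $b$ in the first model and the state $b+h$ in the second give identically distributed inputs, for every $n$. A region with positive coverage at every state of every model, bounded away from zero, would thus have infinite expected volume.
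\end{example}

\section{A Uniformly Conservative Fusion Rule}
\label{s:rule}
We define a measure of asymmetry and establish two useful properties. We then use them to build valid regions, and finally turn these regions into a PDF.

\subsection{Measuring Asymmetry}
A \emph{probe} is a probability measure $\sigma=\sum_lk_l\delta_{a_l}$ on $\R^m$ with finitely many atoms, whose points and weights are rational. Its translate by $t$ is $\sigma+t$. For a positive function $p$, put $p^\sigma=\prod_lp(a_l)^{k_l}$. Enumerate all pairs of a probe and a vector in $\Q^m$ as $(\sigma_s,t_s)$, $s\ge1$. For a positive function $J$ on probes, define
\[
\Lambda_J(\sigma)=\log J(\sigma)-\sum_lk_l\log J(\delta_{a_l}),\qquad A_s(J)=\Lambda_J(\sigma_s+t_s)-\Lambda_J(\sigma_s).
\]
Each $A_s(J)$ is a linear combination of the values $\log J(\sigma)$ over a finite set $\mathcal P_s$ of probes, with absolute coefficients summing to at most $4$. For every constant $c>0$ and positive function $q$,
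\begin{equation}
A_s\text{ is unchanged when }J(\sigma)\text{ is replaced by }c\,q^\sigma J(\sigma).
\label{eq:cancel}
\end{equation}
This identity will remove the common information.

For a PDF $p$, let $L(p)$ be the least $L$ for which $p$ has a positive version with
\[
|\log p(a)-\log p(b)|\le L\,(1+|a|+|b|)\,|a-b|\qquad\text{for all }a,b.
\]
We always use this version when it exists, and set $L(p)=\infty$ otherwise. Define
\[
V(p)=\exp\big(L(p)^{3/2}\big),\qquad \zeta_{x,y,\theta}(p,\sigma)=\frac{p^\sigma\,p(y)}{p(\theta)\,p(x)}.
\]
For an integer $r\ge1$, let $Q_r=[-r,r]^m$. For $\sigma\in\mathcal P_s$, both $|\log\zeta|$ and the Lipschitz constant of $\log\zeta$ in $(x,y,\theta)\in Q_r^3$ are bounded by a multiple of $L(p)$. So there is a constant $C_{r,s}\ge1$, the same for all $p$, such that on $Q_r^3$
\begin{equation}
\zeta,\ 1/\zeta\text{ and the Lipschitz constant of }\zeta\text{ are at most }C_{r,s}V(p).
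\label{eq:envelope}
\end{equation}
The \emph{asymmetry} of $J$ is
\[
\mathcal A_r(J)=\sum_{s\ge1}\frac{2^{-s}}{|\mathcal P_s|\,C_{r,s}^2}\min\{1,|A_s(J)|\}.
\]
Call the index $r$ \emph{active} if $\frac1n\sum_iV(p_i)^2\le r$. In that case define, for $x,y\in Q_r$,
\begin{equation}
\hat J_{x,y,\theta}(\sigma)=\frac1n\sum_{i=1}^n\zeta_{x,y,\theta}(p_i,\sigma),\qquad \hat D_x(y)=\min_{\theta\in Q_r}\mathcal A_r(\hat J_{x,y,\theta}).
\label{eq:Dhat}
\end{equation}
Informally, the factor $p_i(y)/p_i(x)$ moves the inputs from the state $x$ to the state $y$. Then $\hat D_x(y)$ is small if the moved inputs resemble those of some linear network at some state $\theta$.

\subsection{Two Useful Properties}
The first property says that the state is rarely exceptional. It is a simple form of the fact that an average of p-values is a p-value up to a constant factor \cite{VovkWang}.

\begin{proposition}
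\label{prop:rank}
In any model, let $D:\R^m\to[-\infty,\infty]$ be measurable and nonrandom. Then $\Prob\big(\bar P\{y:D(y)\le D(X)\}\le\eta\big)\le4\eta$.
\end{proposition}
\begin{proof}
Let $U_i=P_i\{y:D(y)\le D(X)\}$. Given $Z_i$, the state has law $P_i$, so $\Prob(U_i\le2\eta)\le2\eta$. If the mean of the $U_i$ is at most $\eta$, then at least $n/2$ of them are at most $2\eta$. Apply Markov's inequality to the number of such indices.
\end{proof}

\begin{proposition}
\label{prop:conc}
Let $p_1,\dots,p_n$ be independent random PDFs, let $T\in\{rn,\infty\}$, and let $\one_i$ indicate that $V(p_i)^2\le T$. Suppose that $v=\frac1n\sum_i\E[V(p_i)^2\one_i]$ is positive and finite. Put
\[
J_{x,y,\theta}(\sigma)=\frac1n\sum_i\E[\zeta_{x,y,\theta}(p_i,\sigma)\one_i],\qquad D_x(y)=\min_{\theta\in Q_r}\mathcal A_r(J_{x,y,\theta}).
\]
There is a constant $\Gamma_r$, depending only on $r$ and $m$, such that
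\[
\E\Big[\one\{r\text{ is active}\}\sup_{x,y\in Q_r}|\hat D_x(y)-D_x(y)|\Big]\le\Gamma_r\sqrt{v/n}.
\]
\end{proposition}
\begin{proof}
Fix $\sigma\in\mathcal P_s$ and write $\zeta_i=\zeta_{x,y,\theta}(p_i,\sigma)\one_i$. Let $e_i$ be independent random signs, and let $\Sigma=C_{r,s}(\sum_iV(p_i)^2\one_i)^{1/2}$. Given the inputs, \eqref{eq:envelope} shows that the process $\sum_ie_i\zeta_i$ on $Q_r^3$ has variance at most $\Sigma^2$ and has sub-Gaussian increments for $\Sigma$ times the Euclidean distance. Symmetrization and Dudley's entropy bound \cite[Lemma 2.3.6 and Corollary 2.2.8]{vdVW} give
\[
\E\sup_{Q_r^3}\Big|\frac1n\sum_i(\zeta_i-\E\zeta_i)\Big|\le\frac2n\,\E\sup_{Q_r^3}\Big|\sum_ie_i\zeta_i\Big|\le\frac{c_r}{n}\,\E\Sigma\le c_rC_{r,s}\sqrt{v/n},
\]
where $c_r$ depends only on $r$ and $m$.

If $r$ is active, then all $\one_i$ equal one, and $\hat J(\sigma)\ge1/(C_{r,s}\sqrt r)$ by \eqref{eq:envelope} and Jensen's inequality. Since $\min\{1,|\log a-\log b|\}\le2|a-b|/a$ for $a,b>0$,
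\[
\min\{1,|A_s(\hat J)-A_s(J)|\}\le8\,C_{r,s}\sqrt r\sum_{\sigma\in\mathcal P_s}|\hat J(\sigma)-J(\sigma)|.
\]
Summing over $s$ with the weights in $\mathcal A_r$ proves the claim with $\Gamma_r=8c_r\sqrt r$.
\end{proof}

\subsection{Valid Regions}
For $\eps\in(0,1)$, set $\eta_r=2^{-r}\eps/10$ for $r\ge0$. For $r\ge1$, set
\[
v_r=2r\big(1+\log(1/\eta_r)\big),\qquad\gamma_r=\Gamma_r\sqrt{v_r}/\eta_r.
\]
Test $0$ rejects a point $x$ if $\bar P\{y:|y|\ge|x|\}\le\eta_0$. Test $r\ge1$ rejects $x$ if $r$ is active, $x\in Q_r$, and
\begin{equation}
\bar P\big\{y\in Q_r:\hat D_x(y)\le\hat D_x(x)+2\gamma_r/\sqrt n\big\}\le\eta_r.
\label{eq:test}
\end{equation}
Let $S(\eps)$ be the set of points that no test rejects. It is bounded because of test $0$.

\begin{proposition}
\label{prop:valid}
The region $S(\eps)$ is $\eps$-valid for every $n$.
\end{proposition}
\begin{proof}
Since $\sum_{r\ge0}5\eta_r=\eps$, it is enough to show that test $r$ rejects $X$ with probability at most $5\eta_r$. For test $0$, use Proposition~\ref{prop:rank} with $D(y)=-|y|$.

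Fix $r\ge1$ and take $T=rn$. If all $\one_i$ vanish almost surely, then $r$ is almost surely inactive, so assume otherwise. Let $\Pi_i$ be the marginal law of $Z_i$, and let $p_{i,z}$ be the input produced by $Z_i=z$. The pair $(X,Z_i)$ has law $p_{i,z}(x)\,dx\,\Pi_i(dz)$. Hence, for $P_C$-almost every $x$, the law of $Z_i$ given $X=x$ is $p_{i,z}(x)\Pi_i(dz)/p_C(x)$. For such an $x\in Q_r$, compute the function $J$ of Proposition~\ref{prop:conc} conditionally on $X=x$, and evaluate it at this same $x$. The factors $p_{i,z}(x)$ cancel:
\[
J_{x,y,\theta}(\sigma)=\frac1{p_C(x)}\cdot\frac1n\sum_i\int_{V(p_{i,z})^2\le rn}\frac{p_{i,z}^\sigma\,p_{i,z}(y)}{p_{i,z}(\theta)}\,\Pi_i(dz).
\]
By \eqref{eq:cancel}, the resulting $D_x(y)$ does not depend on $x$. Call it $D(y)$, and put $D=\infty$ outside $Q_r$. This function is determined by the model, so it is nonrandom.

We claim that, given $X=x$,
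\begin{equation}
\Prob\Big(r\text{ is active and }\sup_{y\in Q_r}|\hat D_x(y)-D(y)|>\gamma_r/\sqrt n\ \Big|\ X=x\Big)\le\eta_r.
\label{eq:bad}
\end{equation}
If the conditional value of $v$ is at most $v_r$, this follows from Proposition~\ref{prop:conc} and Markov's inequality. Suppose $v>v_r$. The sum $Y=\sum_iV(p_i)^2\one_i/(rn)$ has conditionally independent terms in $[0,1]$ and conditional mean $v/r$, and $Y\le1$ if $r$ is active. Since $e^{-u}\le1-u/2$ on $[0,1]$,
\[
\Prob(Y\le1\mid X=x)\le e\,\E[e^{-Y}\mid X=x]\le e^{1-v/(2r)}\le\eta_r.
\]
This proves \eqref{eq:bad}.

If test $r$ rejects $X$ and the event in \eqref{eq:bad} does not occur, then the set in \eqref{eq:test} contains $\{y:D(y)\le D(X)\}$. The latter set then has $\bar P$-mass at most $\eta_r$. By Proposition~\ref{prop:rank}, this has probability at most $4\eta_r$.
\end{proof}

\subsection{The Fused PDF}
\label{ss:pdf}
Put $\beta_k=(1-\alpha')2^{-k}$ for $k\ge0$ and $h_n=(n\kappa)^{-1/2}$. For $k\ge1$, let $\eps_k=\delta2^{-k}\beta_k$ and $S_k=S(\eps_k)$. Given the measurements, $X$ has the density $p_t$, so
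\begin{equation}
\Prob(\lambda(S_k)=0)\le\Prob(X\notin S_k)=\E\,P_t(S_k^{\mathsf c})\le\eps_k.
\label{eq:Sk}
\end{equation}
Let $\hat x$ be the centroid of the first $S_k$ with positive volume. Such a set exists almost surely, and we take $\hat x=0$ if it does not. Let $\rho_k\ge0$ be the least radius for which $B(\hat x,\rho_k)$ contains $S_k$ up to a null set. Let $l(k)$ be the least $l\ge1$ with
\begin{equation}
2\beta_l\,(\rho_{k+1}/h_n)^m\le\beta_{k+1}.
\label{eq:lk}
\end{equation}
Starting from $R_0=0$, define
\[
R_k=\max\{\rho_k,\ \rho_{l(k)}+h_n,\ 2R_{k-1}/\alpha'\},\qquad B_k=B(\hat x,R_k).
\]
The output $p_f$ spreads mass $\alpha'$ uniformly over $B_1$, and mass $\beta_k$ uniformly over $B_{k+1}\setminus B_k$ for each $k\ge1$.

Since $\lambda(B_{k+1}\setminus B_k)\ge\lambda(B_k)/\alpha'$, the value of $p_f$ strictly decreases from each of these pieces to the next. Also $P_f(B_k)=1-\beta_{k-1}$. Therefore every MV set satisfies
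\begin{equation}
B_k\subseteq M_f(\alpha)\subseteq B_{k+1}\qquad\text{if }1-\beta_{k-1}\le\alpha<1-\beta_k.
\label{eq:nest}
\end{equation}
These intervals cover $[\alpha',1)$. For $\alpha<\alpha'$, the MV sets are the subsets of $B_1$ with volume $(\alpha/\alpha')\lambda(B_1)$.

\begin{proof}[Proof of Theorem~\ref{th:main}(a) and (b)]
For $\alpha$ and $k$ as in \eqref{eq:nest}, we have $\Prob(X\notin M_f(\alpha))\le\eps_k\le\beta_k<1-\alpha$. This proves (a).

By \eqref{eq:Sk} and Markov's inequality, with probability at least $1-\delta$ we have
\begin{equation}
P_t(S_k^{\mathsf c})\le\beta_k\qquad\text{for all }k\ge1.
\label{eq:good}
\end{equation}
Assume \eqref{eq:good}. The PDF $p_f$ is positive everywhere, which settles the support condition and the level $\alpha=1$. For $\alpha\in[\alpha',1)$, \eqref{eq:nest} gives $P_t(M_f(\alpha))\ge1-\beta_k>\alpha$. Hence $\lambda(M_t(\alpha))\le\lambda(M_f(\alpha))$. No set has more $P_f$-mass than an MV set of $p_f$ with at least the same volume, so $P_f(M_t(\alpha))\le\alpha$. Thus $p_f$ is weakly conservative with threshold $\alpha'$.

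Now suppose that $\log p_t(x)+n\kappa|x|^2/2$ is convex. For $|u|\le h_n$, convexity gives $\sqrt{p_t(x+u)p_t(x-u)}\ge e^{-1/2}p_t(x)$. It follows that
\begin{equation}
P_t(B(x,h_n))\ge\tfrac12\,p_t(x)\,\lambda(B(0,h_n))\qquad\text{for all }x.
\label{eq:semi}
\end{equation}
Fix $k$ and put $\tau=2\beta_{l(k)}/\lambda(B(0,h_n))$. If $x\notin B_k$, then $B(x,h_n)$ is disjoint from $B(\hat x,\rho_{l(k)})$, so $p_t(x)\le\tau$ by \eqref{eq:good} and \eqref{eq:semi}. On the other hand, \eqref{eq:lk} gives
\[
P_t\{p_t\le\tau\}\le\beta_{k+1}+\tau\,\lambda(B(\hat x,\rho_{k+1}))\le2\beta_{k+1}=\beta_k.
\]
So $M_t(\alpha)\subseteq\{p_t>\tau\}\subseteq B_k$ for every $\alpha<1-\beta_k$. With \eqref{eq:nest}, this gives $M_t(\alpha)\subseteq M_f(\alpha)$ for $\alpha\ge\alpha'$.

For $\alpha<\alpha'$ it gives $M_t(\alpha)\subseteq B_1$. Since $P_t(B_1)\ge\alpha'$, the fraction $\alpha/\alpha'$ of $B_1$ on which $p_t$ is largest has $P_t$-mass at least $\alpha$. Hence $\lambda(M_t(\alpha))\le(\alpha/\alpha')\lambda(B_1)$, and $M_t(\alpha)$ can be enlarged within $B_1$ to an MV set of $p_f$ at level $\alpha$.
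\end{proof}

\section{Proving the Rule Attains the Bayesian Rate}
\label{s:rate}
Throughout this section we fix a rigid linear network and write $\xi$ for the value of $X$. We compute the population asymmetry, show that it separates wrong states from $\xi$, and deduce the rate.

\subsection{Asymmetry in a Linear Network}
Let $\Omega$ be the disjoint union of the spaces $\R^{d_j}$. On its $j$th component, put $f_a(z)=\varphi_j(z-H_ja)$. For a positive probability vector $w'$, let $\nu_{w'}$ be $w'_j$ times Lebesgue measure on that component. Define
\begin{equation}
g=\frac{f_\xi f_y}{f_xf_\theta},\qquad I(\sigma)=\int_\Omega f^\sigma g\,d\nu_{w'},\qquad F_s(w';\xi,x,y,\theta)=A_s(I),
\label{eq:F}
\end{equation}
where $f^\sigma=\prod_lf_{a_l}^{k_l}$. Let $w^{(n)}$ be the vector of type fractions among the $n$ sensors. With $w'=w^{(n)}$,
\[
\frac1n\sum_i\E[\zeta_{x,y,\theta}(p_i,\sigma)\mid X=\xi]=\frac{p_C^\sigma\,p_C(y)}{p_C(\theta)\,p_C(x)}\,I(\sigma).
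\]
By \eqref{eq:cancel}, $p_C$ drops out of the asymmetry. Given $X=\xi$ and with $T=\infty$, the function $D_x(y)$ of Proposition~\ref{prop:conc} is therefore
\[
D_{n,\xi,x}(y)=\min_{\theta\in Q_r}\sum_{s\ge1}\frac{2^{-s}}{|\mathcal P_s|\,C_{r,s}^2}\min\big\{1,|F_s(w^{(n)};\xi,x,y,\theta)|\big\}.
\]

For a function $\psi$ on $\Omega$, let $\psi_t(z)=\psi(z+H_jt)$ on the $j$th component. A change of variables gives
\begin{equation}
I(\sigma+t)=\int f^\sigma g_t\,d\nu_{w'}.
\label{eq:shift}
\end{equation}
So all $F_s$ vanish when $g=1$. In particular,
\begin{equation}
F_s(w';\xi,\xi,y,y)=0,\qquad D_{n,\xi,x}(x)=0\ \text{ for }\xi,x\in Q_r,
\label{eq:zero}
\end{equation}
where the second identity uses $\theta=\xi$.

For $a$ in a bounded set, $|\log(f_a/f_0)|$ and $|\nabla_a\log f_a|$ are at most $C(1+|\nabla\ell_j(z)|)$. By \eqref{eq:subg} and dominated convergence under the probability measure $f_0\nu_{w'}$, the integral $I(\sigma+t)$ is continuous in $t$. For the same reason, each $F_s$ and its gradient in $(x,\theta)$ are jointly continuous in all five arguments.

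The next proposition is where rigidity is used. Its proof is in \ref{a:ident}. Recall that $w=\lim w^{(n)}$.

\begin{proposition}
\label{prop:ident}
Fix $\xi\in\R^m$.
\begin{itemize}
\item[(a)] If $x\ne\xi$, then for almost every $y$ there is no $\theta$ such that $F_s(w;\xi,x,y,\theta)=0$ for all $s$.
\item[(b)] If $F_s(w;\xi,\xi,y,\theta)=0$ for all $s$, then $\theta=y$.
\item[(c)] For almost every $y$, the gradients of the functions $(x,\theta)\mapsto F_s(w;\xi,x,y,\theta)$ at $(\xi,y)$, $s\ge1$, span $\R^{2m}$.
\end{itemize}
\end{proposition}

\subsection{Rejecting Wrong States}
\begin{proposition}
\label{prop:sep}
For all $r\ge1$ and $C_1,\beta>0$, there is an $M$ such that
\[
\lambda\{y\in Q_r:D_{n,\xi,x}(y)\le C_1/\sqrt n\}\le\beta
\]
whenever $n\ge M$, $\xi,x\in Q_r$ and $|x-\xi|\ge M/\sqrt n$.
\end{proposition}
\begin{proof}
Suppose not. Then there are $n_k\to\infty$ and $\xi_k,x_k\in Q_r$ with $\sqrt{n_k}\,|x_k-\xi_k|\to\infty$ such that the corresponding sets $E_k$ have volume greater than $\beta$. We may assume that $\xi_k\to\xi$ and $x_k\to x$. The points that lie in infinitely many $E_k$ form a set of volume at least $\beta$. Choose such a point $y$ outside the null set of Proposition~\ref{prop:ident}(a) if $x\ne\xi$, or of Proposition~\ref{prop:ident}(c) if $x=\xi$. Along a subsequence there are $\theta_k\to\theta$ with
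\begin{equation}
F_s(w^{(n_k)};\xi_k,x_k,y,\theta_k)=O(n_k^{-1/2})\qquad\text{for each }s.
\label{eq:small}
\end{equation}
By continuity, $F_s(w;\xi,x,y,\theta)=0$ for all $s$. If $x\ne\xi$, this contradicts the choice of $y$.

So $x=\xi$, and $\theta=y$ by Proposition~\ref{prop:ident}(b). The vectors $d_k=(x_k-\xi_k,\theta_k-y)$ tend to zero, while $\sqrt{n_k}\,|d_k|\to\infty$. We may assume that $d_k/|d_k|$ converges to a unit vector $d$. Divide \eqref{eq:small} by $|d_k|$, and use the first identity in \eqref{eq:zero}, the mean value theorem and the continuity of the gradient. This shows that $d$ is orthogonal to every gradient in Proposition~\ref{prop:ident}(c), which is a contradiction.
\end{proof}

\begin{proposition}
\label{prop:rate}
For every $\eps\in(0,1)$, the region $S(\eps)$ lies in a ball about $X$ of radius $O_P(n^{-1/2})$.
\end{proposition}
\begin{proof}
Fix $\beta>0$. By \eqref{eq:grad}, $L(p_i)\le C(1+|X|+|\nabla\ell_j(W_i)|)$. By \eqref{eq:subg}, $\E[V(p_i)^2\mid X=\xi]$ is then bounded for $\xi$ in bounded sets. Also $\E\,\bar P\{|y|\ge r\}=P_C\{|y|\ge r\}$. By Markov's inequality we can therefore fix $r$ so large that, for every $n$, the following hold with probability at least $1-\beta$: $X\in Q_r$, test $0$ rejects every point outside $Q_r$, and $r$ is active.

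Apply Proposition~\ref{prop:conc} with $T=\infty$, conditionally on $X\in Q_r$ taking a given value. After discarding another event of probability at most $\beta$, we have
\[
\sup_{x,y\in Q_r}|\hat D_x(y)-D_{n,X,x}(y)|\le C_2/\sqrt n,
\]
with $C_2$ independent of $n$. By the second identity in \eqref{eq:zero}, for every $x\in Q_r$ the set in \eqref{eq:test} is contained in
\[
\{y\in Q_r:D_{n,X,x}(y)\le2(C_2+\gamma_r)/\sqrt n\}.
\]
Each $p_i$ integrates to one and varies by a factor of at most $e^{CL(p_i)}$ on $Q_r$, so $p_i\le CV(p_i)$ there. Since $r$ is active, the density of $\bar P$ on $Q_r$ is at most a constant $C_3$. Apply Proposition~\ref{prop:sep} with $C_1=2(C_2+\gamma_r)$ and volume bound $\eta_r/C_3$. For $n\ge M$, test $r$ rejects every $x\in Q_r$ with $|x-X|\ge M/\sqrt n$. Hence $S(\eps)\subseteq B(X,M/\sqrt n)$ with probability at least $1-2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
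By \eqref{eq:Sk}, the index of the set that defines $\hat x$ is $O_P(1)$. Proposition~\ref{prop:rate} then gives $|\hat x-X|=O_P(n^{-1/2})$, and $\rho_k=O_P(n^{-1/2})$ for each fixed $k$. By \eqref{eq:lk}, $l(k)=O_P(1)$. It follows by induction that $R_k=O_P(n^{-1/2})$ for each $k$, and the first claim follows from \eqref{eq:nest}.

In a linear network, $\log p_t(x)+n\kappa'|x|^2/2$ is convex for some constant $\kappa'$. Inequality \eqref{eq:semi}, with $\kappa'$ in place of $\kappa$, gives $p_t\le Cn^{m/2}$. So $\lambda(M_t(\alpha))\ge\alpha n^{-m/2}/C$, which proves the second claim.
\end{proof}

\section{Limits on Every Conservative Rule}
\label{s:lower}
We now prove Theorem~\ref{th:lower}. In each part we apply the validity of $S$ to a second model. Below, $\Prob$ refers to the original model, in which $p_C=\mathrm N(\mu,\Sigma)$, and
\[
q_h(\xi)=\Prob(\xi+h\notin S\mid X=\xi).
\]

\subsection{Noise That Is Not Rigid}
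\begin{proof}[Proof of Theorem~\ref{th:lower}(a) and (b)]
Suppose that $\varphi(z+h)\propto e^{a\cdot z}\varphi(z)$. Keep the sensors, and replace the common information by $\tilde p_C(x)\propto p_C(x)e^{-a\cdot x}$. A measurement $z$ now gives an input proportional to $p_C(x)\varphi(z+h-x)$. So the new model at the state $\xi-h$ generates the same inputs as the original model at the state $\xi$. Validity in the new model says that
\begin{equation}
\int p'(\xi)\,q_{-h}(\xi)\,d\xi\le\eps,\qquad p'=\mathrm N(\mu-\Sigma a+h,\Sigma).
\label{eq:alias}
\end{equation}
By the Cauchy--Schwarz inequality, $\Prob(X-h\notin S)^2\le\eps\int p_C^2/p'$, and this integral is finite. Since also $\Prob(X\notin S)\le\eps$, part (a) follows.

If $\varphi$ is Gaussian with covariance $R$, then \eqref{eq:alias} holds for every $h$, with $a=-R^{-1}h$. The total variation distance between $p'$ and $p_C$ tends to zero with $h$. So there is $h_0\in(0,1]$, independent of $n$ and $S$, with $\Prob(X-h\in S)\ge(1-\eps)/2$ for $|h|\le h_0$. Integrating over $h$ proves (b).
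\end{proof}

\begin{example}
The same argument shows that the factorization \eqref{eq:model} is needed. Let $\varphi$ be logistic, so that $\varphi(\cdot-h)\le2\varphi$ for small $h$. Toss one fair coin, and accordingly draw all the $W_i$ independently from $\varphi(\cdot-h)$ or all from $2\varphi-\varphi(\cdot-h)$. Each $W_i$ has PDF $\varphi$, so each input is still a correct posterior. A region that misses $X$ with probability at most $\eps<1/2$ under every such dependence satisfies \eqref{eq:alias} with $a=0$ and with $2\eps$ in place of $\eps$. The conclusion of (b) then applies to it, although $\varphi$ is rigid.
\end{example}

\subsection{The Cost of High Coverage}
\begin{proof}[Proof of Theorem~\ref{th:lower}(c)]
Choose a cube $Q$ with $P_C(Q)\ge7/8$, and let $d$ be its diameter. Divide it into $N^m$ equal subcubes, with $N$ to be chosen independently of $n$. Fix $|h|\le N/\sqrt n$, a subcube $Q'$ and a point $b\in Q'$, and consider the model \eqref{eq:mimic}. For $\xi\in Q'$, the ratio $\tilde f(z|\xi+h)/\varphi(z-\xi)$ is proportional to $e^{\Delta(z)}$, where
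\[
\Delta(z)=\ell(z-b)-\ell(z-b-h)-\ell(z-\xi)+\ell(z-\xi-h).
\]
Smoothness gives $|\Delta|\le K|h||\xi-b|\le Kd/\sqrt n$. The likelihood ratio of $n$ samples from $\varphi(\cdot-\xi)$ to $n$ samples from $\tilde f(\cdot|\xi+h)$ thus has second moment, under the latter law, at most
\[
\big(1+(e^{2Kd/\sqrt n}-1)^2\big)^n\le C_4,
\]
where $C_4$ depends only on $Kd$. The region $S$ is the same function of the measurements in both models. By the Cauchy--Schwarz inequality, in the new model it misses the state $\xi+h$ with conditional probability at least $q_h(\xi)^2/C_4$.

By \eqref{eq:subg} and \eqref{eq:gbound}, as $h\to0$ we have $c(x)\to1$ locally uniformly and $\int p_Cc\to1$. So for large $n$, $\tilde p_C(\xi+h)\ge p_C(\xi)/2$ for all $\xi,b\in Q$ and $|h|\le N/\sqrt n$. Validity in the new model now gives $\int_{Q'}p_Cq_h^2\le2C_4\eps$.

Take $\eps\le1/(128C_4)$ and $N=\lfloor(128C_4\eps)^{-1/m}\rfloor$. Summing over the subcubes gives $\int_Qp_Cq_h^2\le1/64$, and therefore
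\[
\Prob(X+h\notin S)\le\tfrac18+\tfrac18=\tfrac14\qquad\text{for all }|h|\le N/\sqrt n.
\]
By Markov's inequality, $S$ covers at least half of $B(X,N/\sqrt n)$ with probability at least $1/2$. Since $N^m\ge2^{-m}/(128C_4\eps)$, the claim follows.
\end{proof}

\section{Conclusion}
\label{s:conclusion}
Protection against all unknown common information need not cost the benefit of having many sensors. One rule is conservative in every model of the form \eqref{eq:model}, with a threshold chosen in advance, and it matches the rate of optimal Bayesian fusion in every rigid linear network. For identical sensors with smooth additive noise and Gaussian common information, rigidity marks the exact boundary. The Gaussian case, on which much of the intuition about conservative fusion rests, lies on the unfavorable side of that boundary.

Three problems remain. First, our rule establishes what is achievable and is not a practical algorithm. It uses countably many tests, and the constants in its rate come from a compactness argument. Second, we do not know when the factor $1/\eps$ in Theorem~\ref{th:lower}(c) can be attained. Third, our guarantees concern one fusion of exact posteriors. They do not cover a fused PDF that is later updated and fused again.

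\appendix
\section{Shifts of a Rigid PDF}
\label{a:rigid}
Rigidity forbids an affine relation between two shifts of $\ell$. We show here that it also forbids almost all relations among four shifts.

\begin{proposition}
\label{prop:four}
Let $\varphi=e^\ell$ be a rigid PDF on $\R^d$.
\begin{itemize}
\item[(a)] Fix $h\ne0$. For almost every $y$, there is no $y'$ for which
\[
\ell(z)-\ell(z-h)+\ell(z-y)-\ell(z-y')
\]
is affine in $z$.
\item[(b)] For almost every $y$, the function $u\cdot\nabla\ell(z)+v\cdot\nabla\ell(z-y)$ is affine in $z$ only if $u=v=0$.
\end{itemize}
\end{proposition}
\begin{proof}
The distributional Hessian $G=\nabla^2\ell$ is a bounded matrix function. Let $\Xi$ be the support of its Fourier transform $\hat G$. We first show that
\begin{equation}
\text{for every }h\ne0\text{ there is an }\omega\in\Xi\text{ with }e^{i\omega\cdot h}\ne1.
\label{eq:spec}
\end{equation}
Suppose that $e^{i\omega\cdot h}=1$ on $\Xi$. Let $\rho$ be a Schwartz function whose Fourier transform has compact support. Then $\hat\rho\hat G$ has compact support and some finite order $N$. Such a distribution annihilates every smooth function that vanishes on its support together with all derivatives up to order $N$ \cite[Theorem 2.3.3]{Hormander}. Hence $(e^{i\omega\cdot h}-1)^{N+1}\hat\rho\hat G=0$. This says that, for each $z$, the sequence $k\mapsto(G*\rho)(z+kh)$ is a polynomial in $k\in\mathbb Z$. It is bounded, so it is constant. Since $\rho$ was arbitrary, $G(\cdot+h)=G$. Thus $\ell(\cdot+h)-\ell$ is affine, contrary to rigidity. This proves \eqref{eq:spec}.

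We also use the elementary fact that a smooth function whose product with $\hat G$ is zero must vanish on $\Xi$.

(a) Fix $\omega$ as in \eqref{eq:spec}. If $y'$ exists, taking the Hessian and then the Fourier transform gives
\[
1-e^{-i\omega\cdot h}+e^{-i\omega\cdot y}=e^{-i\omega\cdot y'}.
\]
So $e^{-i\omega\cdot y}$ lies on the unit circle and on a fixed nonzero translate of it. This leaves at most two values. As $\omega\ne0$, the point $y$ lies in a countable union of hyperplanes.

(b) By \eqref{eq:spec}, $\Xi$ contains a basis $\omega_1,\dots,\omega_d$ of $\R^d$. If the function is affine, then $\omega_k\cdot u+(\omega_k\cdot v)e^{-i\omega_k\cdot y}=0$ for each $k$. For almost every $y$, none of the numbers $e^{-i\omega_k\cdot y}$ is real. For such $y$ we get $\omega_k\cdot v=\omega_k\cdot u=0$ for all $k$.
\end{proof}

\section{Proof of Proposition \ref{prop:ident}}
\label{a:ident}
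Write $\nu=\nu_w$, and let $\E_0$ be expectation under the probability measure $f_0\nu$. Define the log-likelihood map
\[
\Phi:\Omega\to\R^{\Q^m},\qquad\Phi_a(z)=\log\big(f_a(z)/f_0(z)\big).
\]
For every real $a$, the functions $f_a/f_0$ and $\nabla_a\log f_a$ are pointwise limits of functions of $\Phi$, so they are $\Phi$-measurable. Fix one type $j_0$ with rigid noise. For $b\in\R^{\Q^m}$, let $\mu_b$ be the law of $\Phi(W)+b$, where $W$ has PDF $\varphi_{j_0}$ on component $j_0$.

\begin{proposition}
\label{prop:singular}
Every finite measure on $\R^{\Q^m}$ is singular to $\mu_b$ for all but countably many $b$.
\end{proposition}
\begin{proof}
It is enough to show that the $\mu_b$ are mutually singular. The absolutely continuous parts of a finite measure w.r.t.\ the different $\mu_b$ are then mutually singular, so only countably many are nonzero. By translation, we need only compare $\mu_b$ with $\mu_0$ for $b\ne0$.

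Work on component $j_0$ and drop this index. The image $\mathcal C=\Phi(\R^d)$ is $\sigma$-compact and carries $\mu_0$. We show that $E=\{z:\Phi(z)+b\in\mathcal C\}$ is a null set. If it is nonempty, fix $z_0,z_0'$ with $\Phi(z_0)+b=\Phi(z_0')$, and note that $z_0'\ne z_0$. For each $z\in E$ there is a $z'$ with $\Phi(z_0')-\Phi(z_0)+\Phi(z)-\Phi(z')=0$. Hence
\[
\ell(z_0'-Ha)-\ell(z_0-Ha)+\ell(z-Ha)-\ell(z'-Ha)
\]
is constant in $a\in\Q^m$, and by continuity in $a\in\R^m$. Since $H$ is onto, Proposition~\ref{prop:four}(a) applies with $h=z_0'-z_0$ and $y=z_0'-z$. It confines $z$ to a null set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}(a) and (b)]
Suppose that $F_s(w;\xi,x,y,\theta)=0$ for all $s$. We first show that $\log g$ is affine on each component of $\Omega$.

By continuity, $\Lambda_I(\sigma+t)=\Lambda_I(\sigma)$ for all probes $\sigma$ and all $t\in\R^m$. Put $c(a)=\int f_ag\,d\nu$ and $b_t(a)=\log\big(c(a+t)/c(t)\big)$. By \eqref{eq:shift}, $\Pi_t=f_0g_t\nu/c(t)$ is a probability measure. For $\sigma=k_0\delta_0+\sum_{l=1}^Nk_l\delta_{a_l}$, the same identity gives
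\[
\exp\Lambda_I(\sigma+t)=\int\exp\Big(\sum_{l=1}^Nk_l\big(\Phi_{a_l}-b_t(a_l)\big)\Big)\,d\Pi_t.
\]
This Laplace transform is independent of $t$ at the rational points of an open simplex, and hence on the whole open simplex. A Laplace transform on an open set determines the law. So the law of $\Phi-b_t$ under $\Pi_t$ is one measure $\Pi$, the same for all $t$.

Since $g_t>0$, the measure $\mu_{-b_t}$ is absolutely continuous w.r.t.\ $\Pi$. By Proposition~\ref{prop:singular}, $b_t$ takes only countably many values. Each coordinate of $b_t$ is continuous in $t\in\R^m$, so $b_t=b_0$ for all $t$. Thus $\Phi$ has the same law under $\Pi_t$ and $\Pi_0$.

The densities of these two measures w.r.t.\ $f_0\nu$ are $g_t/c(t)$ and $g/c(0)$. Both are $\Phi$-measurable, because $g_t=f_{\xi-t}f_{y-t}/(f_{x-t}f_{\theta-t})$. They therefore agree almost everywhere, and everywhere by continuity. So $\log g(z+H_jt)-\log g(z)$ does not depend on $z$. As $H_j$ is onto and $g$ is continuous,
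\[
\log g(z)=\ell_j(z-H_j\xi)-\ell_j(z-H_jx)+\ell_j(z-H_jy)-\ell_j(z-H_j\theta)
\]
is affine in $z$ for every $j$.

If $x\ne\xi$, choose a rigid type $j$ with $H_j(x-\xi)\ne0$. By Proposition~\ref{prop:four}(a), $H_j(y-\xi)$ lies in a null set that does not depend on $\theta$. The preimage of a null set under a surjective linear map is null, which proves (a). If $x=\xi$, then $\ell_j(z-H_jy)-\ell_j(z-H_j\theta)$ is affine. So $H_j(y-\theta)=0$ for every rigid type, and $\theta=y$. This proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}(c)]
Suppose that $(u,v)$ is orthogonal to all the gradients. At $(x,\theta)=(\xi,y)$ we have $g=1$, and the derivative of $g$ in the direction $(u,v)$ is $-\psi$, where
\[
\psi=u\cdot\nabla_a\log f_a\big|_{a=\xi}+v\cdot\nabla_a\log f_a\big|_{a=y}.
\]
We show that $\psi$ is affine on each component.

Fix $t\in\Q^m$ and let $\chi=\psi_t-\psi-\E_0(\psi_t-\psi)$. This function is $\Phi$-measurable. Let $\E_\sigma$ be expectation under the probability measure proportional to $f^\sigma\nu$. Differentiating $\Lambda_I(\sigma+t)-\Lambda_I(\sigma)$ with the help of \eqref{eq:shift} gives $\E_\sigma\chi=\sum_lk_l\E_{\delta_{a_l}}\chi$ for every probe. Put $b(a)=\E_{\delta_a}\chi$, so that $b(0)=0$. For $\sigma=k_0\delta_0+\sum_{l=1}^Nk_l\delta_{a_l}$, the identity reads
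\begin{equation}
\E_0\big[\chi\,e^{k\cdot\Phi}\big]=(k\cdot b)\,\E_0\big[e^{k\cdot\Phi}\big],
\label{eq:ibp}
\end{equation}
where $k\cdot\Phi=\sum_{l=1}^Nk_l\Phi_{a_l}$ and $k\cdot b=\sum_{l=1}^Nk_lb(a_l)$. By \eqref{eq:subg}, both sides are entire functions of $(k_1,\dots,k_N)$. They agree on a dense subset of an open real simplex, so \eqref{eq:ibp} holds for all complex $k$. For real $k$ and $\tau>0$, it follows that
\[
\E_0\,e^{ik\cdot(\Phi+\tau b)}-\E_0\,e^{ik\cdot\Phi}=\int_0^\tau\E_0\big[\chi\,e^{ik\cdot(\Phi+\tau'b)}\big]\,d\tau'.
\]
Finite-dimensional Fourier transforms determine a finite signed measure on $\R^{\Q^m}$. Hence, for every Borel set $E$,
\begin{equation}
\big|\E_0\one_E(\Phi+\tau b)-\E_0\one_E(\Phi)\big|\le\tau\,\E_0|\chi|.
\label{eq:tv}
\end{equation}

The law of $\Phi+\tau b$ is at least $w_{j_0}\mu_{\tau b}$. If $b\ne0$, Proposition~\ref{prop:singular} gives arbitrarily small $\tau$ for which $\mu_{\tau b}$ is singular to the law of $\Phi$. For these $\tau$, some $E$ makes the left side of \eqref{eq:tv} at least $w_{j_0}$, which is impossible. So $b=0$, and \eqref{eq:ibp} gives $\E_0[\chi e^{ik\cdot\Phi}]=0$ for all $k$. Since $\chi$ is $\Phi$-measurable and continuous, $\chi=0$.

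Thus $\psi_t-\psi$ is constant for every rational $t$, and by continuity $\psi$ is affine on each component. On component $j$,
\[
-\psi(z)=(H_ju)\cdot\nabla\ell_j(z-H_j\xi)+(H_jv)\cdot\nabla\ell_j(z-H_jy).
\]
For almost every $y$, the point $H_j(y-\xi)$ avoids the null set of Proposition~\ref{prop:four}(b) for every rigid type $j$. For such $y$ we get $H_ju=H_jv=0$ for all these types, and so $u=v=0$.
\end{proof}

\end{document}
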